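# Recovering Class-Probabilities from Bipartite Ranking Scorers without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Can class-probabilities be read off the Bayes-optimal scorer of a bipartite ranking risk? Unless the loss has a sigmoid link, the known relation between the two involves the unknown class-conditional distributions, and so appears circular. We show that it can be inverted. For a large family of losses, with any link and with or without convexity, the unlabelled score distribution and the base rate suffice to recover the class-probability function. For smooth convex losses we bound the recovery error in terms of the surrogate regret. When the loss is also Lipschitz, no label-free rule improves the bound by more than a constant, at any noise level. The p-norm push behaves differently: with logistic loss, recovery is possible if and only if p ≤ 2.

**Keywords:** Bipartite ranking, class-probability estimation, calibration, proper losses, p-norm push

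## 1. The label-free recalibration problem

A scorer for bipartite ranking is usually learned by minimising a surrogate loss over positive–negative pairs. Menon and Williamson (2014) related the minimiser $s^*$ of such a risk to the class-probability function $\eta$. If the loss is proper composite with a sigmoid link, then $s^*$ is an affine function of the log-odds. For other convex margin losses they obtained $\eta=f^D_{s^*}\circ s^*$, where the transform $f^D_{s^*}$ is built from the score distributions of the two classes. Evaluating it thus requires the labels. Accordingly, rankers are converted to probability estimators by fitting a transform to labelled data (Menon et al., 2012; Narasimhan and Agarwal, 2013).

We ask whether those labels are needed. *Given only a Bayes-optimal scorer, unlabelled instances and the base rate, can one recover $\eta$?* For the 0-1 loss one cannot, as every increasing transform of $\eta$ is optimal. The issue is whether a surrogate stores the missing information in the spacing of its scores.

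We find that it does. Read as an equation for $\eta$, the optimality condition of the risk is a steady-state equation from kinetic theory, which has one solution for each base rate. Our main result makes this quantitative. The solution computed from any scorer is close to $\eta$ when the scorer has small regret, and we determine the optimal form of this bound.

After fixing definitions (§2), we treat Bayes-optimal scorers (§3), and then near-optimal scorers and finite unlabelled samples (§4). We end with the p-norm push (§5). Proofs are in Appendix A.

## 2. Preliminary definitions

### 2.1. Notation

A distribution $D$ on $\mathcal X\times\{\pm1\}$ has marginal $M$, class-probability function $\eta$, class-conditionals $P,Q$ and base rate $\pi\in(0,1)$. All functions are measurable. An unadorned $\mathbb E$ is over independent $\mathsf X,\mathsf X'\sim M$, and inside it we write $f=f(\mathsf X)$ and $f'=f(\mathsf X')$. Derivatives are denoted by dots. Norms are those of $L^q(M)$, $\operatorname{osc}(u)=\sup u-\inf u$, and $\sigma(z)=1/(1+e^{-z})$.

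Let $\mathcal F$ be the set of functions $\mathcal X\to[0,1]$, identified when equal almost everywhere, and let $\mathcal F_\pi$ be those of mean $\pi$. We write $\operatorname{err}(f)=\mathbb E\min(f,1-f)$, so that $\operatorname{err}(\eta)$ is the Bayes classification error.

### 2.2. Losses and risks

For a nonnegative loss $\ell$ with partial losses $\ell_{\pm1}$, put
$$\phi(v)=\tfrac12\big(\ell_1(v)+\ell_{-1}(-v)\big),\qquad w=-\dot\phi .$$
The *bipartite risk* of a scorer $s:\mathcal X\to\mathbb R$ is
$$\mathbb L(s)=\mathbb E_{\mathsf X\sim P,\mathsf X'\sim Q}\,\phi(s(\mathsf X)-s(\mathsf X'))=\frac{R_\eta(s)}{\pi(1-\pi)},\qquad R_\eta(s)=\mathbb E[\eta(1-\eta')\phi(s-s')].$$
Let $\operatorname{regret}(s)=\mathbb L(s)-\inf_t\mathbb L(t)$, with the infimum over all scorers. A scorer of zero regret is *Bayes-optimal*.

**Definition 1** *A loss is* regular *if $\phi$ is continuously differentiable, $w\ge0$, and $w(v)+w(-v)>0$ for all $v$. It is* convex *if $\phi$ is. Regular losses are always scaled so that $w(0)=1$.*

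Every continuously differentiable proper composite loss (Reid and Williamson, 2010) with an increasing inverse link on $\mathbb R$ is regular, provided its partial losses have no common critical point. So is every convex, differentiable, non-increasing margin loss with $\dot\phi(0)<0$, the class studied by Uematsu and Lee (2012) and Gao and Zhou (2012).

We say that $\ell$ has a *sigmoid link* if $w(-v)=e^{av}w(v)$ for some $a>0$. This holds whenever $\ell$ is differentiable and proper composite with inverse link $\sigma(av)$.

### 2.3. Admissible scorers

A scorer is *admissible* if at least one of $s$ and $w$ is bounded. This covers finite instance spaces, and all scorers for a Lipschitz loss. For a regular loss and admissible $s$, define
$$W=\sup_{|v|\le\operatorname{osc}(s)}w(v),\qquad c=\inf_{|v|\le\operatorname{osc}(s)}\big(w(v)+w(-v)\big).$$
Then $1\le W<\infty$. Moreover $c>0$ if $s$ is bounded, and $c\ge1$ if the loss is convex.

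## 3. Class-probabilities from Bayes-optimal scorers

### 3.1. The balance equation

Fix $M$ and $s$. For a candidate $f\in\mathcal F$, define the *flux*
$$J_f(x,x')=f(x)(1-f(x'))\,w(s(x)-s(x')).$$
Let $I_f(v)=\mathbb E[f\,w(s-v)]$ and $O_f(v)=\mathbb E[(1-f)\,w(v-s)]$. The net flux out of $x$ is
$$G_f(x)=\mathbb E[J_f(x,\mathsf X')-J_f(\mathsf X',x)]=f(x)\,O_f(s(x))-(1-f(x))\,I_f(s(x)).$$
For bounded $u$ we have $\mathbb E[uG_f]=\mathbb E[J_f\,(u-u')]$. In particular $\mathbb EG_f=0$.

**Definition 2** *A function $f\in\mathcal F$ is* balanced *for $(M,s)$ if $G_f=0$ almost everywhere.*

**Lemma 3** *Given a regular loss, an admissible $s$ of finite risk and a bounded $u$,*
$$\tfrac{d}{dt}R_\eta(s+tu)\big|_{t=0}=-\mathbb E[uG_\eta].$$
*Hence $\eta$ is balanced if $s$ is Bayes-optimal. For a convex loss the converse also holds.*

One may picture $f(x)$ as the occupied fraction of a site $x$. Particles jump from $x$ to $x'$ at rate $w(s(x)-s(x'))$, but only into vacant space. Balanced functions are the steady states, and the base rate is the conserved mass.

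The equation is quadratic in $f$, so it can be linearised exactly at a midpoint. Given $f_1,f_2\in\mathcal F$, set
$$d=f_1-f_2,\qquad h=\tfrac12(f_1+f_2),\qquad \beta=\operatorname{err}(h),$$
$$k(x,x')=(1-h(x'))\,w(s(x)-s(x'))+h(x')\,w(s(x')-s(x)),$$
$$(Au)(x)=\mathbb E\big[k(x,\mathsf X')(u(x)-u(\mathsf X'))\big],\qquad \Pi=\mathrm{Id}-A/W .$$

**Lemma 4** *Given a regular loss, an admissible $s$ and a bounded $u$:*

- *(a) $\mathbb E[u(G_{f_1}-G_{f_2})]=\mathbb E[d\,Au]$.*
- *(b) $2\beta\ge\max\{\|d\|_1,\operatorname{err}(f_1),\operatorname{err}(f_2)\}$.*
- *(c) $\Pi$ is a Markov operator, and $\operatorname{osc}(\Pi u)\le(1-c\beta/W)\operatorname{osc}(u)$.*
- *(d) If $\mathbb Ed=0$, then $\|G_{f_1}-G_{f_2}\|_1\ge c\beta\|d\|_1$.*

### 3.2. Identification and recovery

We can now answer the question of §1.

**Proposition 5** *Given a regular loss and an admissible $s$, any two balanced functions satisfy $f_1\le f_2$ a.e. or $f_2\le f_1$ a.e. Each balanced $f$ equals $F\circ s$ a.e., where $F=I_f/(I_f+O_f)$ and $0/0=1/2$. Consequently, if $s$ is Bayes-optimal, then $\eta=F\circ s$ for a transform $F$ determined by the loss, $\pi$ and the law of $s(\mathsf X)$.*

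The proof uses optimality only through Lemma 3. For a non-convex loss, every admissible stationary point of the risk therefore determines $\eta$, even if it is not a minimiser.

The transform can be computed by running the particle dynamics.

**Proposition 6** *Suppose also that $c>0$. Then each $\mathcal F_\pi$ contains exactly one balanced function, denoted $\hat\eta_s$. The iterates $f_0\equiv\pi$, $f_{n+1}=f_n-G_{f_n}/W$ satisfy*
$$\|f_n-\hat\eta_s\|_1\le\min\Big\{\frac{2W}{cn},\ \Big(1-\frac{c\operatorname{err}(\hat\eta_s)}{2W}\Big)^n\Big\}.$$
*For a convex loss, the corresponding transform $F$ is non-decreasing.*

Together with Lemma 3, this gives the following.

**Corollary 7** *Given a convex regular loss, $M$ and $\pi$, every $M$-integrable admissible scorer $s$ is Bayes-optimal for exactly one $\eta\in\mathcal F_\pi$, namely $\hat\eta_s$.*

Thus the base rate cannot be dispensed with, since every value of it is compatible with $(M,s)$. The estimator is also forced: a label-free rule that is exact on Bayes-optimal scorers must return $\hat\eta_s$ on all such $s$.

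For a sigmoid link, $f=\sigma(as+b)$ makes $J_f$ symmetric. So $\hat\eta_s=\sigma(as+b)$, with $b$ chosen to give mean $\pi$. More generally, for $0<f<1$ and $w>0$, symmetry of $J_f$ says that
$$\log\frac{w(s(x')-s(x))}{w(s(x)-s(x'))}=\sigma^{-1}(f(x))-\sigma^{-1}(f(x')).$$
The decomposability that singles out the sigmoid in Menon and Williamson (2014, Proposition 8) is therefore the condition of *detailed balance*. Other links have steady states with circulating currents, but these states remain unique.

### 3.3. Two irregular losses

Differentiability matters. Take two equally likely instances with $\eta=(\epsilon,1-\epsilon)$. Under hinge loss, $s=(0,1)$ is optimal for every $\epsilon<1/2$, so recovery is impossible.

Squared loss is irregular because its jump rates can be negative. The conclusion survives, by a separate argument.

**Proposition 8** *For $\phi(v)=(1-v)^2/2$, two distributions with the same $M$ and $\pi$ and a common bounded Bayes-optimal scorer are equal.*

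### 3.4. Relation to existing work

For convex margin losses, Lemma 3 is the first-order condition of Uematsu and Lee (2012) and Menon and Williamson (2014, Proposition 11). The latter's $f^D_{s^*}$ is our $I_\eta/(I_\eta+O_\eta)$.

The balance equation is the stationary homogeneous Boltzmann–Pauli equation. Mellet and Perthame (2002) proved an $L^1$ contraction property for such equations. Ben Abdallah et al. (2005) proved that, without detailed balance, there is a unique attracting steady state of each mass. The existence and uniqueness claims in Propositions 5 and 6 are versions of their result, which we prove directly under our hypotheses and with explicit rates. What is new in this section is the connection to ranking.

Maystre and Grossglauser (2015) also read an optimality condition as a balance equation, in order to fit Plackett–Luce scores. Tasche (2025) studies recalibration from unlabelled data and a known prior, and stresses that it is ill-posed in general. Optimality for a pairwise surrogate is an assumption that makes it well-posed.

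## 4. Class-probabilities from near-optimal scorers

A learned scorer is never exactly optimal, so we need to know how $\hat\eta_s$ degrades. Call a convex regular loss *smooth* if $w$ is locally Lipschitz and
$$K(\lambda)=\operatorname*{ess\,sup}_{v\in\mathbb R}\frac{\ddot\phi(v)}{w(v)+\lambda}$$
is finite at $\lambda=1$. The function $K$ is positive and non-increasing, and $K(\lambda)\le K(1)/\lambda$ for $0<\lambda\le1$.

### 4.1. A regret bound

**Proposition 9** *Pick any smooth loss, distribution $D$ and admissible scorer $s$. Let $\xi=\max\{\operatorname{err}(\eta),\|\eta-\hat\eta_s\|_1\}$. If $\xi>0$, then*
$$\|\eta-\hat\eta_s\|_1^2\le116\,W\,K(\xi^2)\operatorname{regret}(s),\qquad \|\eta-\hat\eta_s\|_2^2\le\frac{488\,W^2K(\xi^2)}{\xi}\operatorname{regret}(s).$$

The difficult case is a nearly separable distribution. The particle system then relaxes slowly, and Lemma 4(d) allows an imbalance to be amplified by a factor $1/\beta$. The proof shows that very little flux crosses the slow directions, so the risk has correspondingly little curvature along them. When $K$ is bounded, the two effects cancel and the first bound does not depend on the noise level.

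### 4.2. Optimality of the bound

The function $K$ gives the correct dependence on the noise for every smooth Lipschitz loss. Suppose $\mathcal X$ has at least three points. Let $\Gamma(\xi)$ be the infimum of the constants $\Gamma$ for which *some* rule $\rho$ satisfies
$$\|\eta-\rho(s,M,\pi)\|_1^2\le\Gamma\operatorname{regret}(s)$$
for all scorers $s$ and all $D$ with $\operatorname{err}(\eta)\ge\xi$.

**Proposition 10** *Given any smooth loss with bounded $w$, there are constants $C_1,C_2>0$ depending only on the loss such that*
$$C_1K(\xi^2)\le\Gamma(\xi)\le C_2K(\xi^2)\qquad\text{for all }\xi\in(0,1/4].$$

Letting $\xi\to0$ here, and using $K(\lambda)\le K(1)/\lambda$ in Proposition 9, gives the distribution-free consequences.

**Corollary 11** *Every smooth loss satisfies $\|\eta-\hat\eta_s\|_1^4\le116\,WK(1)\operatorname{regret}(s)$. If $w$ is bounded, some label-free rule has $L^1$ error $O(\sqrt{\operatorname{regret}(s)})$ uniformly in $D$ if and only if $K$ is bounded, that is, if and only if $w>0$ and $\log w$ is Lipschitz.*

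| Loss | $\phi(v)$ | Sigmoid link | Order of $K(\lambda)$, $\lambda\to0$ | Worst-case $L^1$ error |
|---|---|---|---|---|
| Logistic | $2\log(1+e^{-v})$ | yes | $1$ | $\operatorname{regret}^{1/2}$ |
| Canonical boosting | $\sqrt{4+v^2}-v$ | no | $1$ | $\operatorname{regret}^{1/2}$ |
| Power hinge, $q\ge2$ | $(1-v)_+^q/q$ | no | $\lambda^{-1/(q-1)}$ | $\operatorname{regret}^{(q-1)/(2q)}$ |

*Table 1: Rates for label-free recovery. In the first two rows $W\le2$. In the last, $W=(1+\operatorname{osc}(s))^{q-1}$.*

The last rate is attained by two equally likely instances with $\eta=(0,1)$ and $s=(0,1-\delta)$. The regret is $\delta^q/q$, and $\hat\eta_s=(\epsilon,1-\epsilon)$ with $\epsilon^2/(1-\epsilon)^2=(\delta/(2-\delta))^{q-1}$. In particular, squared hinge loss attains the exponent $1/4$ of Corollary 11. The second row shows that a non-sigmoid link need not worsen the rate.

A bound on the AUC regret follows as well. If $\eta(x)>\eta(x')$ but $s(x)\le s(x')$, monotonicity of $F$ gives $\eta(x)-\eta(x')\le|\eta-\hat\eta_s|(x)+|\eta-\hat\eta_s|(x')$. Integrating over such pairs, as in the plug-in bound of Clémençon et al. (2008), shows that the AUC regret of $s$ is at most $\|\eta-\hat\eta_s\|_1/(\pi(1-\pi))$.

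### 4.3. Finite unlabelled samples

Let $\hat F$ be the transform of Proposition 6, computed from the empirical distribution of $n$ unlabelled instances and an estimate $\hat\pi$. Let $\Delta$ be the Kolmogorov distance between the empirical and true laws of the score. For an i.i.d. sample independent of $s$, we have $\Pr[\Delta>t]\le2e^{-2nt^2}$ (Massart, 1990).

**Proposition 12** *Given a convex regular loss and an admissible $s$,*
$$\|\eta-\hat F\circ s\|_1\le2\big(\|\eta-\hat\eta_s\|_1+|\hat\pi-\pi|+\Delta\big)+\min\Big\{\frac{8W\Delta}{\operatorname{err}(\eta)},\ 2\sqrt{W\Delta}\Big\}.$$

For a non-separable distribution, the transform is thus learned at rate $n^{-1/2}$ from unlabelled data, although no parametric form is assumed for it.

### 4.4. Relation to existing work

The closest result is that of Narasimhan and Agarwal (2013). They bound the squared error of the best monotone transform of a scorer by the square root of its AUC regret, up to a constant, and estimate that transform from labelled data. Combined with the logistic regret bound of Gao and Zhou (2012), this gives squared error $O(\operatorname{regret}^{1/4})$.

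For the same loss, and for every smooth loss with bounded $w$ and $K$, Proposition 9 gives squared error
$$O\big(\min\{\operatorname{regret}^{1/2},\ \operatorname{regret}/\operatorname{err}(\eta)\}\big),$$
with the base rate as the only label information. Their result needs only a small AUC regret, under which label-free recovery is impossible.

Our proof borrows three devices: a Taylor bound of self-concordant type (Bach, 2010), the use of a descent step to bound first-order violations by regret (e.g. Błasiok et al., 2023), and the Poisson equation from Markov chain perturbation theory (Schweitzer, 1968). The new step is the energy estimate for the solution of that equation.

## 5. Class-probabilities from the p-norm push

For $p\ge1$, the *p-norm push* risk (Rudin, 2009) is
$$\mathbb E_{\mathsf X'\sim Q}\Big[\big(\mathbb E_{\mathsf X\sim P}\,\phi(s(\mathsf X)-s(\mathsf X'))\big)^p\Big]=\frac{\mathbb E[(1-\eta)U_\eta^p]}{\pi^p(1-\pi)},\qquad U_\eta(x)=\mathbb E[\eta\,\phi(s-s(x))].$$
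Call this risk *identifying* if no two distinct distributions with the same $M$ and $\pi$ share a bounded Bayes-optimal scorer.

### 5.1. Small exponents

**Proposition 13** *Given a regular loss with a sigmoid link and any $p\ge1$, every bounded Bayes-optimal scorer of the p-norm push satisfies*
$$\eta=\sigma\big(as+b+(p-1)\log U_\eta\big)\quad\text{a.e., for some }b\in\mathbb R.\tag{1}$$
*If $p\le2$, the risk is identifying.*

For exponential loss, $a=2$ and $U_\eta\propto e^s$. Equation 1 then reduces to $\eta=\sigma((p+1)s+b)$ with a new intercept, as in Menon and Williamson (2014, Proposition 16). That risk is identifying for every $p$. For other losses, $\eta$ feeds back on itself through $U_\eta$.

### 5.2. Large exponents

Beyond $p=2$, the feedback can produce several solutions.

**Proposition 14** *Take a convex regular loss and $p>2$. Suppose some $v>0$ has $w(v)>0$ and*
$$\phi(v)\phi(-v)<(1-2/p)^2\phi(0)^2.$$
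*Then the p-norm push is not identifying, even on two instances.*

Squared hinge loss meets this condition for every $p>2$, by letting $v\uparrow1$. So does logistic loss, by letting $v\to\infty$.

**Corollary 15** *For $p\ge1$, the p-norm push with logistic loss is identifying if and only if $p\le2$.*

The exponential case suggests that, at the population level, the push only rescales the optimal scorer. Corollary 15 shows that with another loss it can discard information about $\eta$.

## 6. Conclusion

Menon and Williamson (2014) showed that pairwise ranking and class-probability estimation have the same solutions, up to translation, under a sigmoid link. We have shown that for every regular loss, an admissible ranking solution still determines the class-probabilities, given unlabelled data and the base rate. For smooth Lipschitz losses, the stability of this recovery is characterised by the function $K$.

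Regret here is measured against all scorers, so the approximation error of a restricted class enters the bounds. We leave open whether the factor $W$ in Proposition 9 can be removed, and which non-sigmoid links give an identifying push for $1<p\le2$.

## Appendix A. Proofs

**Proof [Lemma 3]** By admissibility, $w$ is bounded on the score differences of $s+tu$ for $|t|\le1$. We may thus differentiate under the expectation, obtaining $-\mathbb E[J_\eta(u-u')]=-\mathbb E[uG_\eta]$. If $s$ is optimal, the choice $u=G_\eta$ shows that $\eta$ is balanced.

Conversely, let $\phi$ be convex and $\eta$ balanced. Take a scorer $s+u$ of finite risk, and let $u_N$ be $u$ clipped to $[-N,N]$. Convexity gives $R_\eta(s+u_N)\ge R_\eta(s)$. Since $u_N-u_N'$ lies between $0$ and $u-u'$,
$$\phi(s-s'+u_N-u_N')\le\phi(s-s')+\phi(s-s'+u-u').$$
Dominated convergence gives $R_\eta(s+u)\ge R_\eta(s)$. ∎

**Proof [Lemma 4]** (a) We have $f_1(1-f_1')-f_2(1-f_2')=d(1-h')-hd'$. Multiply by $w(s-s')(u-u')$, take expectations, and exchange $\mathsf X$ and $\mathsf X'$ in the second term.

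(b) Pointwise, $2\min(h,1-h)$ is at least $|d|$ and at least $\min(f_i,1-f_i)$.

(c) We have
$$\min(h',1-h')\big(w(s-s')+w(s'-s)\big)\le k\le W.\tag{2}$$
The upper bound makes $\Pi$ a Markov operator. By the lower bound, all its transition measures dominate the measure $(c/W)\min(h,1-h)\,dM$, of mass $c\beta/W$. This common part cancels in $\Pi u(x)-\Pi u(\tilde x)$.

(d) Let $u$ be the indicator of $\{d>0\}$. By (a),
$$\mathbb E[u(G_{f_1}-G_{f_2})]=\mathbb E\big[|d|\,k\,\mathbf 1\{u\ne u'\}\big].\tag{3}$$
If $\mathbb Ed=0$, then $|d|$ integrates to $\|d\|_1/2$ over each of $\{u=0\}$ and $\{u=1\}$. By (2), the right side of (3) is at least $c\beta\|d\|_1/2$. The left side is at most $\|G_{f_1}-G_{f_2}\|_1/2$, since $G_{f_1}-G_{f_2}$ has mean zero. ∎

**Proof [Proposition 5]** Equation 3 does not require $\mathbb Ed=0$. For balanced $f_1,f_2$, combine it with (2) and $\min(h,1-h)\ge|d|/2$ to get
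$$0\ge\tfrac12\,\mathbb E\big[d_+\,d'_-\,\big(w(s-s')+w(s'-s)\big)\big].$$
The last factor is positive, so $d_+$ or $d_-$ vanishes a.e. This is the ordering. It implies that $\mathcal F_\pi$ has at most one balanced element.

Choose $\epsilon>0$ with $w\ge1/2$ on $[-\epsilon,\epsilon]$. Then $I_f(v)+O_f(v)\ge\frac12M(|s-v|\le\epsilon)$, which is positive on the support of the law $\mu$ of $s(\mathsf X)$. So $G_f=0$ rearranges to $f=F\circ s$ a.e.

It follows that $F$ is balanced for the identity scorer on $(\mathbb R,\mu)$. Uniqueness on that space shows that $\mu$ and $\pi$ determine $F$ $\mu$-a.e. They therefore determine $I_f$ and $O_f$, and so $F$ everywhere. Lemma 3 gives the last claim. ∎

**Proof [Proposition 6]** Let $Tf=f-G_f/W$. Since $Tf=f\,(1-O_f(s)/W)+(1-f)\,I_f(s)/W$ and $\mathbb EG_f=0$, the map $T$ preserves $\mathcal F_\pi$. For $f_1,f_2\in\mathcal F_\pi$ and $u=\operatorname{sign}(Tf_1-Tf_2)$, Lemma 4 and $\mathbb Ed=0$ give
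$$\|Tf_1-Tf_2\|_1=\mathbb E[d\,\Pi u]\le\tfrac12\|d\|_1\operatorname{osc}(\Pi u)\le(1-c\beta/W)\|d\|_1.\tag{4}$$
As $\beta\ge\|d\|_1/2$, each application of $T$ increases the reciprocal of the distance by at least $c/(2W)$. Hence $T^n\mathcal F_\pi$ has diameter at most $2W/(cn)$.

These sets are nested, so the iterates are Cauchy. By (4), their limit is a fixed point, and so is balanced. The geometric rate follows from (4) with $f_2=\hat\eta_s$ and $\beta\ge\operatorname{err}(\hat\eta_s)/2$.

For a convex loss, $I_f$ is non-decreasing and $O_f$ is non-increasing, so $F$ is non-decreasing. The convention $0/0=1/2$ respects this: if both vanish at $v$, then $I_f$ vanishes to the left of $v$ and $O_f$ to the right. ∎

**Proof [Proposition 8]** The derivative formula of Lemma 3 holds with $w(v)=1-v$. It thus suffices to show that $\mathcal F_\pi$ has at most one balanced element. Translate $s$ so that $\mathbb Es=0$. With $y=\mathbb E[fs]$ and $\kappa=1-2\pi$, balance reads
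$$f\,(1-2y-\kappa s)=\pi(1+s)-y.$$

Suppose $\kappa=0$, and put $g=2f-1$. Then $s=(1-2y)g$ and $2y=\mathbb E[gs]$, so $s=g/(1+\|g\|_2^2)$. Since $t/(1+t^2)$ is injective on $[0,1]$, $\|s\|_2$ determines $\|g\|_2$, and then $s$ determines $g$.

Suppose $\kappa\ne0$. Put $\tau=2\pi(1-\pi)$, $C=\tau-y$, $Z=\kappa(\kappa-s)$ and $V=\pi+\kappa f$. The function $V$ lies between $\pi$ and $1-\pi$ and has mean $\tau$. Expanding $(V-\pi)(V-1+\pi)\le0$ gives $\mathbb EV^2\le\tau/2$.

Balance now becomes $V(2C+Z)=C$. Here $C\neq0$, since $V>0$ and $\mathbb EZ=\kappa^2>0$. So $1/V=2+Z/C$. Two distinct solutions would have $C_1\ne C_2$ and
$$V_2-V_1=V_1V_2Z\,(1/C_1-1/C_2),$$
whence $\mathbb E[V_1V_2Z]=0$. Then $\tau=\mathbb E[V_1V_2(2+Z/C_1)]=2\,\mathbb E[V_1V_2]$. This gives $\mathbb E(V_1-V_2)^2\le0$, a contradiction. ∎

**Proof [Proposition 9]** Use the notation of Lemma 4 with $f_1=\eta$ and $f_2=\hat\eta_s$. Write $m=\|d\|_1$, $K=K(\xi^2)$ and
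$$r=R_\eta(s)-\inf R_\eta\le\operatorname{regret}(s)/4.$$
We may assume $m>0$ and $r<\infty$. Then $r>0$ by Lemma 3 and Proposition 5. Recall that $\mathbb Ed=0$, $c\ge1$ and $m\le\xi\le2\beta$. For bounded $u$, define
$$\mathcal E(u)=\mathbb E[J_h(u-u')^2],\qquad N(u)^2=\mathcal E(u)+\beta^2\operatorname{osc}(u)^2.$$

*Step 1: regret controls the imbalance.* The function $\log(w+\xi^2)$ is $K$-Lipschitz. For $|z|\le1/K$ this gives $|w(v+z)-w(v)|\le2K|z|(w(v)+\xi^2)$, and hence
$$\phi(v+z)\le\phi(v)-w(v)z+K\big(w(v)+4\beta^2\big)z^2.$$
Also $J_\eta\le4J_h$. So whenever $|t|\operatorname{osc}(u)\le1/K$,
$$r\ge R_\eta(s)-R_\eta(s+tu)\ge t\,\mathbb E[uG_\eta]-4Kt^2\big(\mathcal E(u)+\beta^2\,\mathbb E(u-u')^2\big).\tag{5}$$

Put $\delta=4\sqrt{Kr}$. If $\delta>\beta$, then $m^2\le4\beta^2\le64Kr$, and (9) below already holds. So assume $\delta\le\beta$. For nonconstant $u$, the choices $t=\pm\sqrt{r/K}/(2N(u))$ are then allowed in (5). They give
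$$|\mathbb E[uG_\eta]|\le\delta N(u),\tag{6}$$
which is trivial for constant $u$.

Now $J_h=\frac12(J_\eta+J_{\hat\eta_s})+\frac14dd'\,w(s-s')$, and $\hat\eta_s$ is balanced. Therefore, for every bounded $u$,
$$|\mathbb E[J_h(u-u')]|\le\tfrac12\delta N(u)+\tfrac14Wm^2\operatorname{osc}(u)\le\tfrac12\beta\sqrt{\mathcal E(u)}+\tfrac32W\beta^2\operatorname{osc}(u).\tag{7}$$

*Step 2: little flux crosses the levels of $h$.* Let
$$\Phi=\mathbb E[J_h|h-h'|]=\mathbb E[J_h(h-h')]+2\,\mathbb E[J_h(h'-h)_+].$$
Since $(h'-h)_+\le h'(1-h)$, the last expectation is at most $W(\mathbb E[h(1-h)])^2\le W\beta^2$. Bound the first term by (7) with $u=h$, noting that $\mathcal E(h)\le\Phi$. This gives $\Phi\le\frac12\beta\sqrt\Phi+\frac72W\beta^2$. As $W\ge1$,
$$\mathcal E(h)\le\Phi\le5W\beta^2.\tag{8}$$

*Step 3: a test direction.* Let $g=\operatorname{sign}(d)$. By Lemma 4(c), the intervals $[\inf\Pi^ng,\sup\Pi^ng]$ are nested and have length at most $2(1-\beta/W)^n$. They shrink to a point $\gamma\in[-1,1]$. Hence
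$$u=\frac1W\sum_{n\ge0}(\Pi^ng-\gamma)$$
converges uniformly, with $Au=g-\gamma$ and $\operatorname{osc}(u)\le2/\beta$. Subtract a constant from $u$ so that $|u|\le1/\beta$. By Lemma 4(a) and (6),
$$m=\mathbb E[d(g-\gamma)]=\mathbb E[d\,Au]=\mathbb E[uG_\eta]\le\delta N(u).$$

*Step 4: the test direction has bounded energy.* Let $\nu=h(1-h)$. Then $\nu(x)k(x,x')=(1-h(x))J_h(x,x')+h(x)J_h(x',x)$, so
$$\mathbb E[\nu\,u\,Au]=\mathbb E\big[J_h\big((1-h)u-h'u'\big)(u-u')\big].$$
With $y=(1-2h)u^2$, direct expansion verifies
$$(u-u')^2=2\big((1-h)u-h'u'\big)(u-u')-(y-y')+2(h'-h)uu'.$$
Consequently
$$\mathcal E(u)=2\,\mathbb E[\nu\,u\,Au]-\mathbb E[J_h(y-y')]+2\,\mathbb E[J_h(h'-h)uu'].$$

The first term is at most $4$, because $\mathbb E\nu\le\beta$, $|u|\le1/\beta$ and $|Au|\le2$. The third is at most $2\Phi/\beta^2\le10W$.

For the second, we have $\operatorname{osc}(y)\le2/\beta^2$ and $|y-y'|\le\frac2\beta|u-u'|+\frac2{\beta^2}|h-h'|$. Minkowski's inequality and (8) give $\sqrt{\mathcal E(y)}\le\frac2\beta\big(\sqrt{\mathcal E(u)}+\sqrt{5W}\big)$. Applying (7) to $y$, the second term is at most $\sqrt{\mathcal E(u)}+\sqrt{5W}+3W$.

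Altogether $\mathcal E(u)\le\sqrt{\mathcal E(u)}+20W$. So $\mathcal E(u)\le25W$ and $N(u)^2\le29W$. Step 3 now yields
$$m^2\le464\,WKr,\tag{9}$$
which gives the first claim.

*Step 5: squared error.* Let $S=\mathbb E[k\,d^2]$. By (2), $S\ge\beta\|d\|_2^2$. Since $J_h(x,x')+J_h(x',x)\le k(x,x')$, we have $\mathcal E(d)\le2S$. Since $\beta\le1/2$, we have $\beta^2\mathbb E(d-d')^2=2\beta^2\|d\|_2^2\le S$.

Apply (5) with $u=d$ and $t=1/(24K)$ to get $\mathbb E[dG_\eta]\le24Kr+S/2$. On the other hand, $\mathbb E[dG_\eta]=\mathbb E[d\,Ad]\ge S-Wm^2$. Hence, by (9),
$$\xi\|d\|_2^2\le2S\le96Kr+4Wm^2\le1952\,W^2Kr.$$
This gives the second claim. ∎

**Proof [Proposition 10]** Here let $W=\sup w$. The upper bound follows from Proposition 9, since $K$ is non-increasing.

For the lower bound, take $\alpha,\epsilon\in[0,\frac12]$ and $v>0$. On three instances, set
$$M=\big(\tfrac{1-\alpha}2,\ \alpha,\ \tfrac{1-\alpha}2\big),\qquad \eta_\epsilon=\big(\epsilon,\ \tfrac12,\ 1-\epsilon\big),\qquad s_v=\big(-\tfrac v2,\ 0,\ \tfrac v2\big).$$
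Then $\pi=1/2$, and the Bayes error is $B=\alpha/2+(1-\alpha)\epsilon$. Direct calculation gives $G_{\eta_\epsilon}=(H/2,0,-H/2)$ and $\frac d{dv}\mathbb L(s_v)=(1-\alpha)H$, where
$$H=\alpha\big[\epsilon\,w(-\tfrac v2)-(1-\epsilon)\,w(\tfrac v2)\big]+(1-\alpha)\big[\epsilon^2w(-v)-(1-\epsilon)^2w(v)\big].$$
The function $H$ is strictly increasing in $\epsilon$ and non-decreasing in $v$. It is nonpositive at $\epsilon=0$ and nonnegative at $\epsilon=\frac12$. It thus has a unique root $\epsilon(\alpha,v)$, which is continuous and non-increasing in $v$. By Lemma 3, $s_v$ is Bayes-optimal for $\eta_{\epsilon(\alpha,v)}$.

Fix $v>0$ such that $w$ is differentiable at $\pm v$ and $\pm v/2$, and $\ddot\phi(v)>0$. Note that $\epsilon(0,v)^2\le w(v)\le1$. If $\epsilon(0,v)\ge\xi$, take $\alpha=0$. Otherwise choose $\alpha\in(0,2\xi]$, by continuity, so that $B=\xi$ at the root. In either case $\xi\le B\le\sqrt{\xi^2+w(v)}$, and at the root
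$$\partial_vH\ge\ddot\phi(v)/8,\qquad 0<2B\le\partial_\epsilon H\le4WB+2w(v)\le6W\sqrt{\xi^2+w(v)}.$$

Let $\rho$ be a rule with finite constant $\Gamma$, and let $\delta>0$ be small. The scorer $s_{v-\delta}$ is optimal for $\eta_{\epsilon(\alpha,v-\delta)}$, whose Bayes error is at least $\xi$. So $\rho$ must return that function on input $(s_{v-\delta},M,\frac12)$. When the truth is $\eta_{\epsilon(\alpha,v)}$, the same input has
$$\|\eta-\rho\|_1=(1-\alpha)\frac{\partial_vH}{\partial_\epsilon H}\,\delta+o(\delta),\qquad \operatorname{regret}(s_{v-\delta})=\tfrac12(1-\alpha)\,\partial_vH\,\delta^2+o(\delta^2).$$
Letting $\delta\to0$,
$$\Gamma\ge\frac{2(1-\alpha)\,\partial_vH}{(\partial_\epsilon H)^2}\ge\frac{\ddot\phi(v)}{288\,W^2\,(w(v)+\xi^2)}.$$
Thus $\Gamma(\xi)\ge K_+(\xi^2)/(288W^2)$, where $K_+$ is defined like $K$ but over $v>0$.

It remains to compare $K$ with $K_+$. For $v\le0$ we have $w\ge1$, so $\ddot\phi/(w+\xi^2)\le2K(1)$ a.e. Also $K_+(\xi^2)\ge K_+(1)>0$, since $w(0)=1$ and $w(v)\to0$ as $v\to\infty$. Hence $K(\xi^2)\le2K(1)K_+(\xi^2)/K_+(1)$. ∎

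**Proof [Proposition 12]** Let $\mu$ and $\hat\mu$ be the true and empirical score laws, and let $\hat f=\hat F\circ s$. For $v,z$ in the convex hull of the range of $s$, put
$$\psi_v(z)=\hat F(v)(1-\hat F(z))\,w(v-z)-(1-\hat F(v))\hat F(z)\,w(z-v).$$
By the definition of $\hat F$, $\int\psi_v\,d\hat\mu=0$ for every $v$, while $G_{\hat f}(x)=\int\psi_{s(x)}\,d\mu$. Both $\hat F$ and $w$ are monotone, so $\psi_v$ has total variation at most $2W$. Hence $|G_{\hat f}|\le2W\Delta$. Similarly $|\mathbb E\hat f-\hat\pi|\le\Delta$.

Let $\tilde f$ be the balanced function for $(M,s)$ with mean $\mathbb E\hat f$ (a constant if that mean is $0$ or $1$). Balanced functions are ordered, so $\|\tilde f-\hat\eta_s\|_1=|\mathbb E\hat f-\pi|$. Therefore
$$E_0:=\|\tilde f-\eta\|_1\le\|\eta-\hat\eta_s\|_1+|\hat\pi-\pi|+\Delta.$$
By Lemma 4(b) and (d), $E_1:=\|\hat f-\tilde f\|_1$ satisfies $E_1\max\{E_1,\operatorname{err}(\tilde f)\}\le4W\Delta$. In particular $E_1\le2\sqrt{W\Delta}$.

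Now suppose $B=\operatorname{err}(\eta)>0$. If $E_0\le B/2$, then $\operatorname{err}(\tilde f)\ge B/2$ and $E_1\le8W\Delta/B$. Otherwise
$$E_1\le2\sqrt{W\Delta}\le B/2+2W\Delta/B\le E_0+2W\Delta/B.$$
The claim follows from $\|\eta-\hat f\|_1\le E_0+E_1$. ∎

**Proof [Proposition 13]** A regular loss with a sigmoid link has $w>0$, and hence $\phi>0$. As $s$ is bounded, $U_\eta$ lies between two positive constants. Put
$$q=(1-\eta)\,U_\eta^{p-1}e^{as},\qquad \Lambda(x,x')=e^{-as(x')}\,w(s(x)-s(x')).$$
The kernel $\Lambda$ is positive, and it is symmetric by the link condition. Differentiating the risk in a bounded direction $u$ gives
$$0=\mathbb E[\Lambda\,\eta q'(u-u')]=\tfrac12\,\mathbb E[\Lambda\,(\eta q'-\eta'q)(u-u')].$$
Take $u=\eta/(\eta+q)$, for which $\eta q'-\eta'q=(\eta+q)(\eta'+q')(u-u')$. It follows that $u$ is constant a.e. The constant is in $(0,1)$ because $0<\pi<1$. This is Equation 1.

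Now let $p\le2$. Suppose $\eta_1,\eta_2\in\mathcal F_\pi$ solve Equation 1 with intercepts $b_1\le b_2$. Both are essentially bounded away from $0$ and $1$. Let $t=\operatorname{ess\,sup}\eta_1/\eta_2$, and suppose $t>1$. Then $U_{\eta_1}\le tU_{\eta_2}$, so
$$\frac{\eta_1}{1-\eta_1}\le t^{p-1}\frac{\eta_2}{1-\eta_2}\le t\,\frac{\eta_2}{1-\eta_2},\qquad\text{and hence}\qquad\frac{\eta_1}{\eta_2}\le\frac t{1+(t-1)\eta_2}.$$
The essential supremum of the last expression is below $t$, a contradiction. So $\eta_1\le\eta_2$, and equality of the means gives $\eta_1=\eta_2$. ∎

**Proof [Proposition 14]** On two instances, the risk of $s=(0,v)$ is
$$Q_1\big(P_1\phi(0)+P_2\phi(v)\big)^p+Q_2\big(P_1\phi(-v)+P_2\phi(0)\big)^p.$$
This is convex in $v$, and every scorer is a translate of one of this form. With $t=P_2/P_1\in(0,\infty)$, the given $v$ is therefore optimal exactly when
$$\frac{Q_2}{Q_1}=\Theta(t):=\frac{w(v)}{w(-v)}\;t\left(\frac{\phi(0)+t\phi(v)}{\phi(-v)+t\phi(0)}\right)^{p-1}.$$
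Note that $\phi(v)>0$, since $w(v)>0$. Let $\theta=\sqrt{\phi(v)\phi(-v)}/\phi(0)$, so that $\theta<1-2/p$. At $t=\sqrt{\phi(-v)/\phi(v)}$,
$$\frac{d\log\Theta}{d\log t}=1-(p-1)\frac{1-\theta}{1+\theta}<0.$$
Hence $s$ is optimal for two pairs $(P,Q)$ and $(\tilde P,\tilde Q)$ with $P_2<\tilde P_2$ and $Q_2>\tilde Q_2$. Define $\pi\in(0,1)$ by
$$\frac\pi{1-\pi}=\frac{Q_2-\tilde Q_2}{\tilde P_2-P_2}.$$
Then $\pi P+(1-\pi)Q=\pi\tilde P+(1-\pi)\tilde Q$. The two distributions share $M$, $\pi$ and the optimal scorer $s$, but their class-probability functions $\pi P/M$ and $\pi\tilde P/M$ differ. ∎
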